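\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{Smoothing the Active Weights: A Short Convergence Proof for Sparse Quantized Variational Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SQS method of Wang, Jiang, Lin and Song prunes and quantizes a neural network by variational learning. Their main theorem bounds the Hellinger risk of the variational posterior. Its proof combines a long moment calculation with a sieve and testing argument taken from earlier work. We give a short, self-contained proof that needs no tests, sieves or covering numbers. The idea is to add a little Gaussian noise to the nonzero weights. This barely changes the network, and it bounds the divergence from the prior in terms of the expected number of nonzero weights. Applied to the best quantized network, this one estimate bounds the variational objective. Applied to the variational posterior, it bounds the risk. The resulting inequality is non-asymptotic, has an exponential tail, and removes a factor $\log^{2\delta}n$ from the original rate.
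\end{abstract}

\section{Introduction}

Pruning and quantization shrink a deep neural network (DNN) by setting most weights to zero and letting the others share a few values. \citet{wang2025} do both at once with SQS, which fits a spike-and-Gaussian-mixture distribution under a spike-and-slab prior. Their main result (Theorem~1, stated formally as their Theorem~2) says that, with high probability, the variational posterior $\widehat q$ satisfies
\begin{equation}\label{eq:target}
\int d^2(P_\theta,P_0)\,d\widehat q\le C\varepsilon_n^{*2}+C'(r_n^*+\xi_n^*),
\qquad \varepsilon_n^{*2}=r_n^*\log^{2\delta}n,\quad \delta>1 .
\end{equation}
Here $d$ is the Hellinger distance, and $r_n^*$ and $\xi_n^*$ are the variational and approximation errors at the best sparsity level.

The only earlier proof we know is theirs, and its two halves use different tools. The first bounds the variational objective, using a perturbation expansion of \citet{cherief2020}, maximal inequalities for Gaussian mixtures, and a divergence bound between mixtures. The second splits the parameter space into three regions and imports the sieve and testing estimates of \citet{bai2020}.

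We derive both halves from one elementary lemma. The paper makes two contributions.
\begin{itemize}
\item We prove \eqref{eq:target} for the same prior, variational family and untempered likelihood. The tools are Jensen's inequality, Markov's inequality and one induction over the layers. No result of the three papers above is assumed.
\item The same proof gives more. The term $\varepsilon_n^{*2}$ can be deleted, the balance assumption $r_n^*\asymp\xi_n^*$ can be dropped, and $\widehat q$ need only be an approximate minimizer.
\end{itemize}

\section{Preliminaries}

\textbf{Regression with DNNs.} We observe $n\ge2$ independent pairs with $Y_i=f_0(X_i)+\varepsilon_i$, where $X_i$ is uniform on $[0,1]^p$ and $\varepsilon_i\sim\cN(0,\sigma_\varepsilon^2)$ is independent of $X_i$. A network with $L\ge1$ hidden layers of width $N$ computes
\[
x_0=x,\qquad x_j=\sigma(W_jx_{j-1}-b_j)\quad(1\le j\le L),\qquad f_\theta(x)=x_{L+1}=W_{L+1}x_L+b_{L+1}.
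\]
Layer $j$ has $T_j$ parameters, where $T_1=N(p+1)$, $T_{L+1}=N+1$, and $T_j=N(N+1)$ otherwise. Together they form $\theta\in\R^T$. Let $P_\theta$ and $P_0$ be the laws of one observation under $f_\theta$ and $f_0$, with densities $p_\theta$ and $p_0$. The negative log-likelihood ratio and the squared Hellinger distance are
\begin{align*}
l_n(\theta)&=\frac{\|Y-f_\theta(X)\|_2^2-\|\varepsilon\|_2^2}{2\sigma_\varepsilon^2},\\
d^2(\theta):=d^2(P_\theta,P_0)&=1-\int\sqrt{p_\theta p_0}=\int_{[0,1]^p}\psi\big(f_\theta(x)-f_0(x)\big)\,dx,
\end{align*}
where $\psi(u)=1-e^{-u^2/(8\sigma_\varepsilon^2)}$ is $\sigma_\varepsilon^{-1}$-Lipschitz. For each fixed $\theta$, independence gives
\begin{equation}\label{eq:lr}
\E e^{-l_n(\theta)}=1,\qquad \E e^{-l_n(\theta)/2}=\big(1-d^2(\theta)\big)^n\le e^{-nd^2(\theta)}.
\end{equation}

\noindent\textbf{Sparse quantized networks.} Fix $B>0$. Let $H(T,s,K)$ be the compact set of vectors in $[-B,B]^T$ that have at most $s$ nonzero entries and at most $K$ distinct nonzero values. For $1\le s\le T$, put
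\[
r_n(s)=\frac sn\Big[(L+1)\log N+\log\big(p\sqrt{n/s}\big)\Big],\qquad
\xi_n(s)=\min_{\theta\in H(T,s,K)}\|f_\theta-f_0\|_\infty^2,
\]
and let $\theta^*$ attain the minimum. We may assume that $f_0$ is bounded, since otherwise $\xi_n(s)=\infty$. The oracle sparsity $s^*$ minimizes $r_n+\xi_n$, and $r_n^*=r_n(s^*)$, $\xi_n^*=\xi_n(s^*)$. We abbreviate
\[
a=(L+1)\log N+\log(p\sqrt n).
\]

\noindent\textbf{Variational learning.} The prior is $\pi=\nu^{\otimes T}$ with $\nu=(1-\lambda)\delta_0+\lambda\cN(0,\sigma_0^2)$. The SQS family $\cF$ consists of the laws
\[
q=\bigotimes_{i=1}^T\Big[(1-\tilde\lambda_i)\delta_0+\tilde\lambda_i\sum_{k=1}^K\phi_k(w_i)\,\cN(\mu_k,\sigma_k^2)\Big],\qquad \tilde\lambda_i\in[0,1].
\]
The mixture weights are built from a probability vector $(\pi_k)$ and a temperature $\tau>0$ by two softmax maps over $k$:
\[
\phi_k(w)\propto\exp\big(\varphi_k(w)/\tau\big),\qquad
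\varphi_k(w)\propto\exp\big(\pi_k\,\cN(w\mid\mu_k,\sigma_k^2)\big).
\]
In practice the inputs $w_i$ are pre-trained weights. In their theory, \citet[Appendix~B.1]{wang2025} set $w=\theta^*$ and take $\tau$ sufficiently small. We use exactly this freedom. The vector $w$ may be optimized or fixed at $\theta^*$, and $\tau$ may be optimized or fixed below a nonrandom threshold $\tau_0$, which can depend on $n$.

The variational posterior minimizes over $\cF$ the negative evidence lower bound. Up to a term free of $q$, this is
\[
\Omega(q)=\int l_n\,dq+\KL(q\|\pi).
\]
We use the Donsker--Varadhan inequality: for any probability law $q$ and any $g\in L^1(q)$,
\begin{equation}\label{eq:dv}
\int g\,dq\le\KL(q\|\pi)+\log\int e^g\,d\pi .
\end{equation}
When the divergence is finite, this is Jensen's inequality for $\int\log\big(e^g/\frac{dq}{d\pi}\big)\,dq$.

\section{Methodology}

The quantities $L,N,p,K$ and $f_0$ may depend on $n$. We work under three conditions.

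\begin{condition}\label{c:net}
The width is $N\ge2$, and the activation $\sigma$ is $1$-Lipschitz.
\end{condition}
\begin{condition}\label{c:prior}
The variance $\sigma_0^2$ is constant, and $\lambda=T^{-1}e^{-\kappa a}$ for a constant $\kappa>0$.
\end{condition}
\begin{condition}\label{c:family}
The means and variances in $\cF$ range over $|\mu_k|\le B$ and $0<\sigma_k\le\bar\sigma$, where $(nT)^{-1}\le\bar\sigma\le1$.
\end{condition}

Condition~\ref{c:prior} is the prior of the original theorem, and Condition~\ref{c:family} includes its variance cap. Appendix~\ref{apx:compare} checks this and treats width one, where the depth drops out of $r_n$. Throughout, $C$ denotes a constant that depends only on $B,\sigma_0,\sigma_\varepsilon,\kappa$ and $\sigma(0)$, and may change from line to line.

\subsection{Smoothing the active weights}

Equations~\eqref{eq:lr} and~\eqref{eq:dv} bound $n\int d^2\,dq$, up to a deviation term, by
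\[
\tfrac12\int l_n\,dq+\KL(q\|\pi)=\tfrac12\Omega(q)+\tfrac12\KL(q\|\pi).
\]
The difficulty is the leftover divergence. A small objective does not directly bound it, because $\int l_n\,dq$ can be negative. Sparsity does not bound it either, because the variances $\sigma_k^2$ can be arbitrarily small. We therefore apply the inequality to a smoothed copy of $q$.

Given $\theta\sim q$ and independent standard Gaussians $Z_1,\dots,Z_T$, set
\begin{equation}\label{eq:smooth}
\theta_i'=\theta_i+hZ_i\mathbf 1\{\theta_i\ne0\},\qquad
\frac1h=n\prod_{j=1}^{L+1}(cT_j),\qquad c=B+3+|\sigma(0)|.
\end{equation}
Write $q'$ for the law of $\theta'$, and $S(q)=\int\|\theta\|_0\,dq$ for the expected number of active weights. Lemma~\ref{lem:smooth} in Appendix~\ref{apx:smooth} shows that smoothing moves the network by at most $1/n$ in root mean square, and that $\KL(q'\|\pi)\le2+CaS(q)$. The factor $e^{-\kappa a}$ in the prior then lets us bound $aS(q)$ by the objective. Smoothing is used only in the analysis, so the estimator is unchanged.

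\subsection{Theoretical justification of SQS}

As in \citet{wang2025}, the first lemma bounds the optimal objective and the second passes from the objective to the risk. Both are proved in Appendix~\ref{apx:proof}.

\begin{lemma}\label{lem:objective}
Assume Conditions~\ref{c:net}--\ref{c:family}, and let $1\le s\le\min(n,T)$ and $t\ge1$. With probability at least $1-e^{-t}$,
\[
\inf_{q\in\cF}\Omega(q)\le Cn\big(r_n(s)+\xi_n(s)\big)+t .
\]
\end{lemma}

\begin{lemma}\label{lem:risk}
Assume Conditions~\ref{c:net}--\ref{c:family}, and let $t\ge1$. With probability at least $1-3e^{-t}$, every $q\in\cF$ satisfies
\[
n\int d^2(P_\theta,P_0)\,dq\le C\big(\Omega(q)_++t\big),\qquad\text{where }u_+=\max(u,0).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{c:net}--\ref{c:family}, and let $1\le s\le\min(n,T)$ and $t\ge1$. Let $\widehat q\in\cF$ minimize $\Omega$ to within $t$. With probability at least $1-4e^{-t}$,
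\[
\int d^2(P_\theta,P_0)\,d\widehat q\le C\Big(r_n(s)+\xi_n(s)+\frac tn\Big).
\]
\end{theorem}

\begin{proof}
On the intersection of the two events, apply Lemma~\ref{lem:risk} to $\widehat q$ and bound $\Omega(\widehat q)$ by Lemma~\ref{lem:objective}.
\end{proof}

\noindent\textbf{Remark.} The original hypotheses give $s^*=o(n)$. Taking $s=s^*$ and $t=n\varepsilon_n^{*2}$ therefore yields \eqref{eq:target} with probability at least $1-4e^{-n\varepsilon_n^{*2}}$. Taking $t=nr_n^*$ yields the sharper bound $C(r_n^*+\xi_n^*)$ with probability at least $1-4e^{-nr_n^*}$. Both probabilities tend to one, since $nr_n^*\ge\frac15\log n$ by Equation~\eqref{eq:size} below.

\section{Related Work}

\textbf{Variational posteriors for sparse networks.} The statement \eqref{eq:target} and the family $\cF$ are due to \citet{wang2025}. The choice of $\lambda$ and the division into two lemmas go back to \citet{bai2020}. Both papers, like \citet{cherief2020}, bound the objective at a narrow distribution around $\theta^*$, and we keep that choice. Our change is to apply the same perturbation to the fitted distribution, which replaces the sieve and the tests.

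\noindent\textbf{Convergence without tests.} Inequality~\eqref{eq:half} below is a case of \citet[Theorem~2.1]{zhang2006}. It underlies the theory of tempered posteriors \citep{bhattacharya2019,alquier2020,cherief2020}, where the likelihood is raised to a power below one and no divergence is left over. For the ordinary likelihood, \citet[Corollary~3.3]{zhang2006} needs a cover of the parameter space, with control of bracketing radii and of a sum of powers of prior masses. \citet{zhanggao2020} assume testing conditions, and \citet{castillo2024} reach the ordinary posterior for heavy-tailed networks by augmenting the prior. Our argument needs no cover and keeps the prior as given.

\noindent\textbf{Weight perturbation.} Adding noise to trained weights to obtain a PAC-Bayes bound is an idea of \citet{langford2001}, developed by \citet{dziugaite2017} and \citet{neyshabur2018}. Our induction over layers is a crude form of the perturbation bound in the last paper. Smoothed divergences also appear in \citet{lugosi2022}. These works bound generalization gaps.

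\noindent\textbf{Control of the model size.} That a rapidly decreasing prior on the dimension limits the posterior dimension is well known \citep{castillo2012}. \citet{ray2022} transfer posterior bounds to variational posteriors through \eqref{eq:dv}. For linear regression, \citet{li2026} and \citet{huang2026} bound the expected model size under a variational posterior. Inequality~\eqref{eq:sparse} is a bound of this kind.

\section{Conclusion}

One smoothing estimate, used twice, proves the SQS convergence theorem and removes its extra logarithmic factor. The mixture structure matters only in checking that a smoothed quantized network belongs to $\cF$.

\subsection*{Limitations}

Like the original theorem, ours concerns the exact objective, fully connected networks and Gaussian regression with known variance. It does not cover the approximate objective used to train SQS. Lemma~\ref{lem:risk} holds for all $w$ and $\tau$, but Lemma~\ref{lem:objective}, like its original, needs $w=\theta^*$ and small $\tau$ to be admissible.

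\appendix

\section{Derivation of the Smoothing Estimate}\label{apx:smooth}

For $1\le s\le\min(n,T)$ we have
\begin{equation}\label{eq:size}
T\le\prod_jT_j\le pN^{3(L+1)}\le e^{3a},\qquad 1\le nr_n(s)\le sa\le\tfrac52\,nr_n(s).
\end{equation}
The first chain uses $T_j\ge2$ and $N\ge2$. For the second, put $b=nr_n(s)/s$. Then $b\ge(L+1)\log N+\log p\ge\max(1,\frac13\log T)$, and $a=b+\frac12\log s$.

Let $\cP$ be the set of product laws on $\R^T$ with $\int\theta_i^2\,dq\le(B+1)^2q(\theta_i\ne0)$ for all $i$. It contains $\cF$ and every product law on $[-B,B]^T$.

\begin{lemma}\label{lem:smooth}
For every $q\in\cP$, the smoothing \eqref{eq:smooth} satisfies
\[
\text{\rm(i)}\quad\E_{\theta,Z}\|f_{\theta'}-f_\theta\|_\infty^2\le n^{-2},
\qquad\qquad
\text{\rm(ii)}\quad\KL(q'\|\pi)\le2+CaS(q).
\]
\end{lemma}

\begin{proof}
(i) Put $R_j=1+|\sigma(0)|+\sum_{i\in\text{layer }j}(|\theta_i|+|Z_i|)$ and $M_j=R_1\cdots R_j$, with $M_0=1$. Let $x_j$ and $x_j'$ be the layer outputs of the two networks at the same input. By induction,
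\[
\|x_j\|_\infty,\ \|x_j'\|_\infty\le M_j,\qquad \|x_j'-x_j\|_\infty\le hM_j .
\]
The first bound follows from $|\sigma(u)|\le|\sigma(0)|+|u|$ and $h\le1\le M_{j-1}$. The second follows from
\[
\|x_j'-x_j\|_\infty\le\|W_j(x_{j-1}'-x_{j-1})\|_\infty+\|(W_j'-W_j)x_{j-1}'\|_\infty+\|b_j'-b_j\|_\infty\le hM_{j-1}R_j .
\]
The $R_j$ are independent, and the triangle inequality in $L^2$ gives $\|R_j\|_{L^2}\le cT_j$. Hence $\|hM_{L+1}\|_{L^2}\le1/n$.

(ii) The law $q'$ is a product. Its $i$th marginal has mass $q(\theta_i=0)$ at zero, and its remaining part has Lebesgue density at most $1/(h\sqrt{2\pi})$. As $\lambda\le1/T\le1/2$,
\[
\log\frac{dq_i'}{d\nu}(0)\le\log\frac1{1-\lambda}\le\frac2T,\qquad
\log\frac{dq_i'}{d\nu}(u)\le\log\frac{\sigma_0}{\lambda h}+\frac{u^2}{2\sigma_0^2}\quad(u\ne0).
\]
Integrating and summing over $i$ gives
\[
\KL(q'\|\pi)\le2+S(q)\Big[\log\frac{\sigma_0}{\lambda h}+\frac{(B+1)^2+1}{2\sigma_0^2}\Big].
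\]
By \eqref{eq:size}, $\log\frac1{\lambda h}\le(8+\kappa+\log_2c)\,a$ and $a\ge1$, so the bracket is at most $Ca$.
\end{proof}

Since $M_{L+1}\in L^2$, the proof also shows that $l_n$ is integrable under $q$ and $q'$.

\section{Proof of Theorem~\ref{thm:main}}\label{apx:proof}

\subsection{Proof of Lemma~\ref{lem:objective}}

\begin{proof}
Choose distinct nonzero $\mu_1,\dots,\mu_K\in[-B,B]$ that include the nonzero values of $\theta^*$. Set
\[
w=\theta^*,\qquad\tilde\lambda_i=\mathbf 1\{\theta_i^*\ne0\},\qquad\pi_k=1/K,\qquad\sigma_k=h\le(nT)^{-1}.
\]
The resulting $q^*\in\cF$ is the smoothing $\rho'$ of a finitely supported product law $\rho\in\cP$ with $S(\rho)\le s$. Under $\rho$, coordinate $i$ is zero if $\theta_i^*=0$, and otherwise equals $\mu_k$ with probability $\phi_k(\theta_i^*)$.

For $\theta_i^*\ne0$, the score $\varphi_k(\theta_i^*)$ has its unique maximum at the $k$ with $\mu_k=\theta_i^*$. So $\rho\to\delta_{\theta^*}$ on a fixed finite set as $\tau\to0$. Thus $\int\|f_\theta-f_0\|_\infty^2\,d\rho\le\xi_n(s)+n^{-2}$ for all $\tau$ below a nonrandom $\tau_0$. For such $\tau$, Lemma~\ref{lem:smooth} gives
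\begin{equation}\label{eq:comparator}
\KL(q^*\|\pi)\le2+Cas,\qquad\int\|f_\theta-f_0\|_\infty^2\,dq^*\le2\xi_n(s)+4n^{-2}.
\end{equation}

Put $v_\theta=f_\theta(X)-f_0(X)\in\R^n$, so that $l_n(\theta)=(\|v_\theta\|_2^2-2\langle\varepsilon,v_\theta\rangle)/(2\sigma_\varepsilon^2)$. Integrating out the Gaussian noise and using Jensen's inequality,
\[
\E\Big[e^{\int l_n\,dq^*}\,\Big|\,X\Big]
=\exp\bigg(\frac{\int\|v_\theta\|_2^2\,dq^*+\|\int v_\theta\,dq^*\|_2^2}{2\sigma_\varepsilon^2}\bigg)
\le\exp\bigg(\frac n{\sigma_\varepsilon^2}\int\|f_\theta-f_0\|_\infty^2\,dq^*\bigg).
\]
With \eqref{eq:comparator} and \eqref{eq:size}, this gives $\E e^{\Omega(q^*)}\le e^{Cn(r_n(s)+\xi_n(s))}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:risk}}

\begin{proof}
Consider the three random variables
\[
V_1=\int e^{\kappa a\|\theta\|_0-l_n(\theta)}\,d\pi,\qquad
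V_2=\int e^{nd^2(\theta)-l_n(\theta)/2}\,d\pi,\qquad
V_3=e^{\|\varepsilon\|_2^2/(2n\sigma_\varepsilon^2)}.
\]
By \eqref{eq:lr}, $\E V_1=(1-\lambda+\lambda e^{\kappa a})^T\le(1+1/T)^T\le e$ and $\E V_2\le1$. Also $\E V_3=(1-1/n)^{-n/2}\le2$. By Markov's inequality, all three are at most $e^{2t}$ with probability at least $1-3e^{-t}$. Fix data in this event, take any $q\in\cF$, and write $U=\Omega(q)_++t\ge1$.

\medskip\noindent\textbf{Step 1: Bound the divergence of $q'$.} Inequality~\eqref{eq:dv}, applied to $q$ and the exponent in $V_1$, gives
\begin{equation}\label{eq:sparse}
\kappa aS(q)\le\Omega(q)+2t .
\end{equation}
Hence $\KL(q'\|\pi)\le CU$ by Lemma~\ref{lem:smooth}(ii).

\medskip\noindent\textbf{Step 2: Bound the likelihood term of $q'$.} Applying $(u+v)^2\le(1+\frac1n)u^2+(1+n)v^2$ to each residual gives
\[
l_n(\theta')\le\Big(1+\frac1n\Big)l_n(\theta)+\log V_3+\frac{n^2}{\sigma_\varepsilon^2}\|f_{\theta'}-f_\theta\|_\infty^2 .
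\]
Since $\int l_n\,dq\le\Omega(q)_+$, Lemma~\ref{lem:smooth}(i) yields $\int l_n\,dq'\le2U+\sigma_\varepsilon^{-2}$.

\medskip\noindent\textbf{Step 3: Bound the risk.} Inequality~\eqref{eq:dv}, applied to $q'$ and the exponent in $V_2$, gives
\begin{equation}\label{eq:half}
n\int d^2\,dq'\le\frac12\int l_n\,dq'+\KL(q'\|\pi)+2t .
\end{equation}
The right side is at most $CU$ by Steps 1 and 2. Finally, $|d^2(\theta)-d^2(\theta')|\le\sigma_\varepsilon^{-1}\|f_{\theta'}-f_\theta\|_\infty$, so Lemma~\ref{lem:smooth}(i) gives
\[
n\int d^2\,dq\le n\int d^2\,dq'+\sigma_\varepsilon^{-1}\le CU .\qedhere
\]
\end{proof}

\section{Comparison with the Original Conditions}\label{apx:compare}

This appendix matches our hypotheses with those of \citet{wang2025}. It is not used in the proof of Theorem~\ref{thm:main}.

\medskip\noindent\textbf{The variance cap.} Their Condition~4 gives $s^*=o(n)$ and $r_n^*\to0$. Their Condition~5 takes $\bar\sigma^{-2}=2\log u_n$, where $u_n$ equals $T/r_n^*$ up to a fixed power of $\log n$. For large $n$,
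\[
\sqrt n/2\le T/r_n^*\le nT .
\]
The upper bound is $nr_n^*\ge1$. The lower bound follows from $r_n^*\le1$ if $T\ge\sqrt n$, and from $nr_n^*\le Ta\le T(T+\log n)\le2T\sqrt n$ otherwise. Thus $1\le\bar\sigma^{-2}\le(nT)^2$ for large $n$, which is our Condition~\ref{c:family}.

\medskip\noindent\textbf{The prior.} Their Theorem~2 uses the $\lambda$ of our Condition~\ref{c:prior}. Their two lemmas together allow a wider range, which is also covered. Writing $\lambda=T^{-1}e^{-\kappa a}$ and using \eqref{eq:size}, that range satisfies $\kappa=O(1)$ and $1/\kappa=O(\log^{2\delta-1}n)$. For bounded $\kappa$, our constants depend on $\kappa$ only through the division in \eqref{eq:sparse}. Theorem~\ref{thm:main} with $t=nr_n^*$ then gives the bound $O((r_n^*+\xi_n^*)/\kappa)$. This is $O(\varepsilon_n^{*2})$ under their assumption $r_n^*\asymp\xi_n^*$.

\medskip\noindent\textbf{Width one.} Their statement does not exclude $N=1$. However, their proof absorbs $(L+1)s^*\log(2BN)$ into $Cnr_n^*$, which for $N=1$ requires $L+1=O(b)$ with $b=nr_n^*/s^*$. Our proof covers this case too. Indeed, $\prod_jT_j\le2^{L+1}p$, and $a=b+\frac12\log s^*\le b+\frac12a+\frac12(L+1)$. So $1$, $L$, $\log\prod_jT_j$ and $a$ are all $O(b)$, and $b\le a$. These bounds are all that we used $N\ge2$ for.

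Some such restriction is necessary, at least when $f_0$ may depend on $n$. Take $N=p=1$, the ReLU activation, $n$ odd, $T=2L+2=n-1$, and $f_0(x)=x+x^2/\sqrt n$. Every network has at most three affine pieces, so $\xi_n(s)\gtrsim1/n$. Also $r_n(s)=\frac s{2n}\log\frac ns\gtrsim1/n$ for $1\le s\le T$, while $r_n(T)+\xi_n(T)\le2/n$. Hence $r_n^*\asymp\xi_n^*\asymp1/n$, and the right side of \eqref{eq:target} tends to zero. On the other hand, the zero network has objective $O_P(n)$. Inequality~\eqref{eq:sparse} holds for every width, so $S(\widehat q)=O_P(n/\log n)$. A network with at most $L$ nonzero parameters is constant, so by Markov's inequality the $\widehat q$-mass of constant functions tends to one in probability. The risk therefore stays bounded away from zero.

\end{document}
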